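# Stable Optimal Control: A Converse Theorem and Sharp Conditions for Global Convergence of Perturbed Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic infinite horizon control with arbitrary state and control spaces, nonnegative costs, and a cost-free absorbing destination. Bertsekas associated a class of stable policies with each forcing function $p$. He showed that their optimal cost $\hat J_p$ solves Bellman's equation and attracts value iteration (VI) from a set of functions lying above it. We strengthen this theorem in two ways.

First, we prove a converse, in which forcing functions may depend on the control and vanish away from the destination. Both extensions are necessary. A nonnegative solution $J$ that vanishes at the destination is some $\hat J_p$ if and only if VI converges to it from $2J$. Every nonnegative solution vanishing there is a countable infimum of functions $c+\hat J_p$, and we determine its exact region of attraction from above for VI with variable lookahead depth.

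Second, we add a diminishing perturbation to VI, and give a necessary and sufficient condition on the problem for the initial function not to need to lie above $\hat J_p$. For Lipschitz problems with a local stabilizability property, we also allow state discretization, combined with a vanishing discount, and find the exact worst-case relation between perturbation $\delta$ and mesh $h$. For constant parameters it is $\delta\to0$ and $\delta\log(1/h)\to\infty$. This answers, for such problems, a question posed by Bertsekas.

## 1. INTRODUCTION

Let $X$ and $U$ be arbitrary sets, and consider the system
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in U(x_k),\qquad k=0,1,\ldots,$$
with nonempty sets $U(x)\subset U$ and stage cost $g(x,u)\in[0,\infty]$. One state $t$, the destination, satisfies $f(t,u)=t$ and $g(t,u)=0$ for all $u\in U(t)$.

Since the system is deterministic, we may replace policies by the trajectories $\gamma=\{(x_k,u_k)\}$ that they generate. We write $\Gamma(x)$ for the set of trajectories with $x_0=x$, and
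$$G_k(\gamma)=\sum_{m<k}g(x_m,u_m),\qquad G(\gamma)=\lim_{k\to\infty}G_k(\gamma).$$
Let $\mathcal J$ be the set of functions $J:X\to[0,\infty]$ with $J(t)=0$, and let
$$(TJ)(x)=\inf_{u\in U(x)}\big\{g(x,u)+J(f(x,u))\big\}.$$
By a *solution* we mean a function $J\in\mathcal J$ that satisfies Bellman's equation $J=TJ$. Value iteration (VI) generates the sequence $T^kJ_0$. Limits of functions are pointwise, and $\inf\emptyset=\infty$.

Following Bertsekas [Ber18a], a *forcing function* is a function $p:X\to[0,\infty)$ that vanishes exactly at $t$. A trajectory is *$p$-stable* if $G(\gamma)<\infty$ and $\sum_kp(x_k)<\infty$. Define
$$\hat J_p(x)=\inf\{G(\gamma)\mid \gamma\in\Gamma(x)\text{ is $p$-stable}\},$$
$$S_p=\{J\in\mathcal J\mid J(x_k)\to0\text{ on every $p$-stable trajectory}\},\qquad \mathcal W_p=\{J\in S_p\mid J\ge\hat J_p\}.$$
The main result of [Ber18a] (Prop. 3.4) states that $\hat J_p$ is the only solution in $\mathcal W_p$, and that VI converges to it from every $J_0\in\mathcal W_p$. For the function $p^+$ that equals 1 away from $t$, we have $S_{p^+}=\mathcal J$, and $\hat J_{p^+}$ is the largest solution, denoted $J^+$. The following example, taken from that paper, shows what the result leaves open.

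**Example 1.1 (A Zero-Cost Loop).** At the single state $1\ne t$, we may stay at no cost or move to $t$ at cost 1. The solutions are given by $J(1)=c$ with $c\in[0,1]$. Every forcing function yields $c=1$, so the theorem describes just one of them. Moreover, VI never approaches that solution if $J_0(1)<1$. On the other hand, the iteration $c_{k+1}=\min\{1,c_k\}+\delta_k$ converges to 1 from every $c_0\ge0$ if $\delta_k\downarrow0$ and $\sum_k\delta_k=\infty$.

Two questions arise. Which solutions, and which regions of convergence, can be obtained from forcing functions? And can we dispense with the condition $J_0\ge\hat J_p$, which involves the function to be computed?

Section 3 answers the first question, with no further assumption on the problem. Using forcing functions that may depend on the control and vanish away from $t$, Prop. 3.1 extends the uniqueness and convergence theorem to every solution. It identifies the solutions that come from a single forcing function. It also shows that the resulting regions of convergence from above are exact for VI with variable lookahead depth, and for monotonically decreasing VI.

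Section 4 answers the second question for the iteration $J_{k+1}=TJ_k+\delta_kp$. Proposition 4.1 characterizes the problems for which it converges to $\hat J_p$ from all of $S_p$ whenever $\delta_k\downarrow0$ and $\sum_k\delta_k=\infty$. Proposition 4.2 treats discretized versions, under Lipschitz and local stabilizability assumptions. The limit of the discretized perturbed problem is the open question with which [Ber18a] concludes.

The direct part of our analysis follows the regularity arguments of [Ber17], [Ber18a]. These were carried over to stochastic problems in [Ber18b], which asks for a description of all solutions. Our test involving $2J$ is suggested by Yu and Bertsekas [YuB15], who showed that VI converges to the optimal cost $J^*$ from any function between $J^*$ and a multiple of it.

The closest work on the set of solutions is by Akian, Gaubert, and Walsh [AGW09]. Their max-plus Martin representation already expresses each solution as an infimum of translated extremal solutions, indexed by a possibly uncountable boundary. We borrow their idea of recovering a solution from its limits along trajectories. What is new in Section 3 is the construction of forcing functions, the sufficiency of countably many, and the converse statements.

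Conditions of the type $\delta_k\to0$, $\sum_k\delta_k=\infty$ go back to Halpern [Hal67]. Baldan et al. [BGK25] impose them on a vanishing discount, to compute *least* fixed points in finite dimension. Discounts and cost perturbations have also been combined to select solutions of Hamilton–Jacobi equations; see Chen and Zhu [ChZ26]. Convergent discretizations are known for stabilization with positive definite costs [JuO04], and for problems with mandatory stopping [ReR19]. These works do not give a relation between the mesh and a vanishing forcing term.

## 2. STABLE TRAJECTORIES AND FORCING FUNCTIONS

**Definition 2.1:** A *generalized forcing function* is a function $p(x,u)\in[0,\infty)$ with $p(t,u)=0$ for all $u\in U(t)$. We define $p$-stability, $\hat J_p$, $S_p$, and $\mathcal W_p$ as before, using $\sum_kp(x_k,u_k)$.

We will often use the formula
$$(T^kJ)(x)=\inf_{\gamma\in\Gamma(x)}\{G_k(\gamma)+J(x_k)\}.\tag{2.1}$$
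It shows that every solution satisfies $J(x_0)\le G_k(\gamma)+J(x_k)$ on every trajectory. For $J\in\mathcal J$, we also define
$$(HJ)(x)=\inf_{\gamma\in\Gamma(x)}\Big\{G(\gamma)+\limsup_{k\to\infty}J(x_k)\Big\}.$$
We first collect some elementary facts.

**Proposition 2.1:**

(a) Let $\varphi$ assign a value in $[0,\infty]$ to each trajectory. Assume that $\varphi$ is zero on $\Gamma(t)$, and is unchanged when the first stage of a trajectory is deleted. Then
$$J_\varphi(x)=\inf_{\gamma\in\Gamma(x)}\{G(\gamma)+\varphi(\gamma)\}$$
is a solution, and $\limsup_kJ_\varphi(x_k)\le\varphi(\gamma)$ whenever $G(\gamma)<\infty$. In particular, $HJ$ and $\hat J_p$ are solutions, and $\hat J_p\in S_p$.

(b) If $J\in\mathcal J$ and $TJ\le J$, then $T^kJ\downarrow HJ$. In particular, $HJ=J$ for every solution $J$.

**Proof:** (a) Minimizing separately over $u_0$ and over the rest of the trajectory gives $J_\varphi=TJ_\varphi$. The tail of a finite-cost trajectory gives
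$$J_\varphi(x_k)\le G(\gamma)-G_k(\gamma)+\varphi(\gamma),$$
and the second assertion follows. For $HJ$, take $\varphi(\gamma)=\limsup_kJ(x_k)$. For $\hat J_p$, take $\varphi=0$ when $\sum_kp(x_k,u_k)<\infty$, and $\varphi=\infty$ otherwise.

(b) The sequence $T^kJ$ is nonincreasing, and its limit is at most $HJ$ by Eq. (2.1). If $J(x_0)<\infty$ and $\epsilon>0$, we can choose controls successively so that
$$g(x_k,u_k)+J(x_{k+1})\le J(x_k)+\epsilon2^{-k-1}.$$
Then $G_k(\gamma)+J(x_k)\le J(x_0)+\epsilon$ for all $k$. Hence $HJ\le J$, and part (a) gives $HJ=T^kHJ\le T^kJ$. **Q.E.D.**

The next proposition is the key to the converse. It shows that a requirement of convergence, at no specified rate, has the same optimal cost as a requirement of summability. The first step of the proof is a rescaling in the spirit of Massera's lemma [Mas49]. It handles only countably many trajectories, so a second step is needed for general $X$.

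**Proposition 2.2 (Construction of Forcing Functions):** Let $V\in\mathcal J$, and let $J^V(x)$ be the infimum of $G(\gamma)$ over the trajectories $\gamma\in\Gamma(x)$ with $V(x_k)\to0$. There is a generalized forcing function $p$ such that
$$\hat J_p=J^V,\qquad V\in S_p,\qquad p(x,u)>0\ \text{ whenever }V(x)>0.$$
If $X$ is countable, $p$ can be chosen independent of $u$.

**Proof:** For each $y$ with $J^V(y)<\infty$ and each $n\ge1$, fix $\gamma_{y,n}\in\Gamma(y)$ such that $V$ tends to 0 along it and
$$G(\gamma_{y,n})\le J^V(y)+1/n.$$

Let $Y\subset X$ be countable, and enumerate the trajectories $\gamma_{y,n}$ with $y\in Y$. For $j\ge1$, choose $N_j\ge1$ so that each of the first $j$ trajectories has at most $N_j$ stages with $V>1/j$. Put
$$\phi_Y(s)=\sum_{j:\ s>1/j}\frac{2^{-j}}{N_j},\qquad s\in[0,\infty].$$
This function is bounded, nondecreasing, and zero only at 0. On the $i$th trajectory,
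$$\sum_k\phi_Y(V(x_k))=\sum_j\frac{2^{-j}}{N_j}\,\#\{k\mid V(x_k)>1/j\}<\infty,$$
because every term is finite, and the terms with $j\ge i$ are at most $2^{-j}$. Conversely, on any trajectory, summability of $\phi_Y(V(x_k))$ implies $V(x_k)\to0$. If $X$ is countable, $p=\phi_X\circ V$ therefore has the required properties.

For general $X$, let $Y(z)$ be the smallest set that contains $z$ and, together with any $y$ such that $J^V(y)<\infty$, contains all states of all the trajectories $\gamma_{y,n}$. This set is countable. Well-order $X$, and let $r(y)$ be the least $z$ with $y\in Y(z)$. Every state $x$ of $\gamma_{y,n}$ lies in $Y(r(y))$, and hence satisfies $r(x)\le r(y)$. Define
$$p(x,u)=\begin{cases}\phi_{Y(r(x))}(V(x))&\text{if }r(f(x,u))=r(x),\\ 1&\text{otherwise.}\end{cases}$$
Then $p(t,u)=0$, and $p(x,u)>0$ when $V(x)>0$. On a $p$-stable trajectory, $r(x_k)$ is eventually constant, so $V(x_k)\to0$. Thus $V\in S_p$ and $\hat J_p\ge J^V$.

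We prove $\hat J_p(y)\le J^V(y)$ by transfinite induction on $r(y)$. We may assume that $J^V(y)<\infty$. If $r$ is constant along $\gamma_{y,n}$, then this trajectory is $p$-stable, so $\hat J_p(y)\le G(\gamma_{y,n})$. Otherwise it has a state $x_k$ with $r(x_k)<r(y)$, and the induction hypothesis gives
$$\hat J_p(y)\le G_k(\gamma_{y,n})+\hat J_p(x_k)\le G_k(\gamma_{y,n})+J^V(x_k)\le G(\gamma_{y,n}).$$
Letting $n\to\infty$ completes the proof. **Q.E.D.**

## 3. RESTRICTED OPTIMIZATION AND THE SOLUTIONS OF BELLMAN'S EQUATION

A *weighted family* is a finite or countable collection $\mathcal P=\{(c_i,p_i)\mid i=0,1,\ldots\}$, where the $p_i$ are generalized forcing functions, $c_i\in[0,\infty)$, and $c_0=0$. We may view $c_i$ as a fee for being judged by the $i$th standard of stability. Let
$$\hat J_{\mathcal P}=\inf_i\,(c_i+\hat J_{p_i}),$$
$$\mathcal W_{\mathcal P}=\big\{J\in\mathcal J\mid J\ge\hat J_{\mathcal P},\ \max\{J-c_i,0\}\in S_{p_i}\text{ for all }i\big\}.$$
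For $\mathcal P=\{(0,p)\}$, these are $\hat J_p$ and $\mathcal W_p$.

Equation (2.1) describes VI as minimization over a lookahead tree whose branches all have length $k$. We will also allow unequal lengths. A *stopping rule* $\tau$ assigns a nonnegative integer to each trajectory, in such a way that whether $\tau=m$ is determined by $x_0,u_0,\ldots,u_{m-1}$. Let
$$(T^\tau J)(x)=\inf_{\gamma\in\Gamma(x)}\{G_\tau(\gamma)+J(x_\tau)\}.$$
We say that VI converges from $J_0$ to $J$ *at variable depth* if $T^{\tau_k}J_0\to J$ for every sequence of stopping rules with $\tau_k\ge k$. This implies ordinary convergence.

**Proposition 3.1:**

(a) (*Uniqueness and VI Convergence*) For every weighted family, $\hat J_{\mathcal P}$ is the unique solution within $\mathcal W_{\mathcal P}$, and VI converges to it at variable depth from every $J_0\in\mathcal W_{\mathcal P}$.

(b) (*Completeness*) Every solution equals $\hat J_{\mathcal P}$ for some weighted family.

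(c) (*Exactness of the Regions*) Let $J$ be a solution, and let $J_0\in\mathcal J$ satisfy $J_0\ge J$. Then VI converges from $J_0$ to $J$ at variable depth if and only if $J=\hat J_{\mathcal P}$ and $J_0\in\mathcal W_{\mathcal P}$ for some $\mathcal P$. If $TJ_0\le J_0$, this is also equivalent to $T^kJ_0\to J$.

(d) (*Converse Theorem*) For a solution $J$, the following are equivalent:

- (i) $J=\hat J_p$ for some generalized forcing function $p$.
- (ii) $T^k(2J)\to J$.
- (iii) $J$ is the only solution $J'$ with $J\le J'\le2J$.

If $X$ is countable and $J(x)>0$ for all $x\ne t$, then $p$ in (i) can be taken to be an ordinary forcing function.

**Proof:** (a) Apply Prop. 2.1(a) with
$$\varphi(\gamma)=\inf\Big\{c_i\ \Big|\ \sum_kp_i(x_k,u_k)<\infty\Big\}.$$
We have $J_\varphi=\hat J_{\mathcal P}$, so this function is a solution and belongs to $\mathcal W_{\mathcal P}$.

Let $J_0\in\mathcal W_{\mathcal P}$ and $\tau_k\ge k$. For every trajectory and every $m$,
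$$G_m(\gamma)+J_0(x_m)\ge G_m(\gamma)+\hat J_{\mathcal P}(x_m)\ge\hat J_{\mathcal P}(x_0),$$
so $T^{\tau_k}J_0\ge\hat J_{\mathcal P}$. If $\gamma\in\Gamma(x)$ is $p_i$-stable, then
$$\limsup_{k\to\infty}(T^{\tau_k}J_0)(x)\le G(\gamma)+\limsup_{m\to\infty}J_0(x_m)\le G(\gamma)+c_i.$$
Taking the infimum over $\gamma$ and $i$ proves convergence, which implies uniqueness.

(b), (c) We first show that if $J_0\in\mathcal J$ and $HJ_0\le J_0$, then some $\mathcal P$ satisfies
$$\hat J_{\mathcal P}=HJ_0,\qquad J_0\in\mathcal W_{\mathcal P}.\tag{3.1}$$
Let $\{c_i\}$ enumerate the nonnegative rationals, with $c_0=0$. Let $p_i$ be given by Prop. 2.2 for $V=\max\{J_0-c_i,0\}$. Then this $V$ belongs to $S_{p_i}$, and $\hat J_{p_i}$ is the optimal cost over the trajectories with $\limsup_kJ_0(x_k)\le c_i$. Interchanging the infima over $i$ and over trajectories gives $\hat J_{\mathcal P}=HJ_0$, and Eq. (3.1) follows.

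Part (b) is the case where $J_0$ is a solution, by Prop. 2.1(b). For part (c), in view of (a) and Eq. (3.1), it suffices to show that each of the two convergence hypotheses implies $HJ_0=J$. When $TJ_0\le J_0$ and $T^kJ_0\to J$, this is Prop. 2.1(b).

Assume convergence at variable depth. We have $J=HJ\le HJ_0$. Suppose that $J(x)<M<(HJ_0)(x)$ for some $x$ and $M$. Define
$$\tau_k(\gamma)=\min\{m\ge k\mid G_m(\gamma)+J_0(x_m)>M\},\qquad\gamma\in\Gamma(x),$$
and $\tau_k=k$ on all other trajectories. The minimum exists because $G(\gamma)+\limsup_mJ_0(x_m)>M$. Thus $\tau_k$ is a stopping rule, and $(T^{\tau_k}J_0)(x)\ge M$ for all $k$, a contradiction.

(d) Since $2\hat J_p\in\mathcal W_p$, part (a) shows that (i) implies (ii).

Since $g\ge0$, we have $T(2J)\le2J$. By Prop. 2.1, $T^k(2J)$ decreases to a solution between $J$ and $2J$. By monotonicity of $T$, this limit majorizes every solution that lies below $2J$. Hence (ii) and (iii) are equivalent.

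Assume (ii), and let $J(x)<\infty$ and $\epsilon>0$. By Eq. (2.1), there are $k\ge1$ and $\gamma\in\Gamma(x)$ with
$$G_k(\gamma)+2J(x_k)<J(x)+\epsilon.$$
Since $G_k(\gamma)+J(x_k)\ge J(x)$, we obtain $J(x_k)<\epsilon$. Repeat the construction from $x_k$ with $\epsilon/2$, then with $\epsilon/4$, and so on. Joining the pieces gives a trajectory $\gamma\in\Gamma(x)$ with
$$G(\gamma)\le J(x)+2\epsilon,\qquad\liminf_{m\to\infty}J(x_m)=0.$$
On this trajectory, $J(x_k)\le G(\gamma)-G_k(\gamma)+J(x_m)$ for $m>k$. Hence $J(x_k)\le G(\gamma)-G_k(\gamma)\to0$.

For $V=J$, we have thus shown that $J^V\le J$. Also $J=HJ\le J^V$. Proposition 2.2 now gives (i) and the last assertion. **Q.E.D.**

In Example 1.1, condition (ii) holds exactly for $c=0$ and $c=1$. The solution $c=0$ requires a forcing function that vanishes on the loop, so zeros away from $t$ must be allowed. Dependence on the control must be allowed as well.

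**Example 3.1 (Dependence on the Control Is Necessary).** The states other than $t$ are the pairs $(n,a)$, where $n\ge0$ is an integer, called the level, and $a=(a_0,a_1,\ldots)$ is a sequence of nonnegative integers. There are two kinds of moves from $(n,a)$:

- At no cost, to any $(n,b)$ with $b_n\ge a_n-1$ and $b_m\ge a_m$ for all $m>n$.
- If $a_n=0$, to $(n+1,a)$ at cost $2^{-n-1}$.

The function $J(n,a)=2^{-n}$ is a solution. It satisfies (ii), since arbitrarily high levels can be reached from every $(n,a)$.

Suppose that $J=\hat J_p$, with $p\ge0$ independent of the control. A trajectory with bounded level costs less than $J(x_0)$, so it is not $p$-stable. It follows that for each $n$ there are a sequence $a^n$ and an integer $N_n\ge1$ such that
$$p(n,b)\ge1/N_n\qquad\text{whenever }b_m\ge a^n_m\text{ for all }m\ge n.$$
Indeed, otherwise every state of level $n$ would have a free move to states with arbitrarily small $p$, giving a $p$-stable trajectory within that level.

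Let $a_m=N_m+\max_{n\le m}a^n_m$. A trajectory from $(0,a)$ with unbounded level spends, for each $n$, at least $N_n$ stages at level $n$ with $p\ge1/N_n$. So it is not $p$-stable either. Thus $\hat J_p(0,a)=\infty$, whereas $J(0,a)=1$.

## 4. PERTURBED VALUE ITERATION METHODS

In this section $p$ is an ordinary forcing function. Standard VI cannot in general converge to $\hat J_p$ from all of $S_p$, because $S_p$ contains every solution that lies below $\hat J_p$. We therefore modify the algorithm.

### 4.1. Value Iteration with a Diminishing Perturbation

Consider the iteration
$$J_{k+1}=TJ_k+\delta_kp.\tag{4.1}$$
We call $\{\delta_k\}$ *admissible* if $\delta_k\downarrow0$ and $\sum_k\delta_k=\infty$. For $N\ge1$, let
$$K_{p,N}(x)=\inf\big\{G_k(\gamma)\ \big|\ \gamma\in\Gamma(x),\ k\ge N,\ p(x_m)\le1/N\text{ for }k-N\le m<k\big\}.$$
These functions increase with $N$ to a limit $K_p$. It is the cost of keeping $p$ arbitrarily small for an arbitrarily long, but finite, time.

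**Proposition 4.1 (Global Convergence):**

(a) For every admissible sequence and every $J_0\in S_p$, the iteration (4.1) satisfies
$$K_p\le\liminf_{k\to\infty}J_k\le\limsup_{k\to\infty}J_k\le\hat J_p.$$

(b) We have $J_k\to\hat J_p$ for all admissible sequences and all $J_0\in S_p$ if and only if $K_p=\hat J_p$.

(c) The equality $K_p=\hat J_p$ holds if $\sup\{\hat J_p(x)\mid p(x)\le\theta\}\to0$ as $\theta\downarrow0$. In particular, for every problem, the iteration with $p=p^+$ and an admissible sequence converges to $J^+$ from every $J_0\in\mathcal J$.

**Proof:** (a) By induction,
$$J_k(x)=\inf_{\gamma\in\Gamma(x)}\{G_k(\gamma)+\sigma_k(\gamma)+J_0(x_k)\},\qquad \sigma_k(\gamma)=\sum_{m<k}\delta_{k-1-m}\,p(x_m).\tag{4.2}$$
On a $p$-stable trajectory we have $J_0(x_k)\to0$, and $\sigma_k(\gamma)\to0$ by dominated convergence. This proves the upper bound.

Let $M<K_{p,N}(x)$, and suppose that $J_k(x)<M$. Choose $\gamma$ for which the expression in Eq. (4.2) is less than $M$. Since $G_k(\gamma)<K_{p,N}(x)$, every block of $N$ consecutive indices in $\{0,\ldots,k-1\}$ contains an $m$ with $p(x_m)>1/N$. Counting blocks backward from $k-1$, and using the monotonicity of $\{\delta_j\}$, we obtain
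$$M>\sigma_k(\gamma)\ge\frac1N\sum_{i=1}^{\lfloor k/N\rfloor}\delta_{iN}.$$
The right side tends to $\infty$ with $k$. Hence $J_k(x)\ge M$ for large $k$, which proves the lower bound.

(b) Sufficiency follows from (a). Suppose that $K_p(x)<\hat J_p(x)$, and let $J_0=0$. We construct an admissible sequence in stages, starting with $\delta_0=1$.

At stage $i\ge1$, positive values $\delta_0\ge\cdots\ge\delta_{n-1}$ have been chosen. Let $N=ni$, and choose $\gamma$ and $k$ as in the definition of $K_{p,N}(x)$, with $G_k(\gamma)\le K_p(x)+1/i$. Choose $\delta>0$ with
$$\delta\le\min\{\delta_{n-1},1/i\},\qquad\delta\sum_{m<k}p(x_m)\le1/i,$$
and append $k+\lceil1/\delta\rceil$ terms equal to $\delta$.

The last $n$ terms of $\sigma_k(\gamma)$ total at most $n/N=1/i$, and the others total at most $1/i$. Hence $J_k(x)\le K_p(x)+3/i$, where $k\ge i$. The resulting sequence is admissible, and $\liminf_kJ_k(x)\le K_p(x)<\hat J_p(x)$.

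(c) For $\gamma$ and $k$ as in the definition of $K_{p,N}(x)$,
$$\hat J_p(x)\le G_{k-1}(\gamma)+\hat J_p(x_{k-1})\le G_k(\gamma)+\sup\{\hat J_p(y)\mid p(y)\le1/N\}.$$
Thus $\hat J_p\le K_p$, and the reverse inequality follows from (a). For $p^+$ and $\theta<1$, the supremum in the hypothesis is over $t$ alone. **Q.E.D.**

Some condition on the problem is unavoidable, even if other algorithms are allowed.

**Example 4.1.** Let the states other than $t$ be the pairs $(\omega,n)$, where $\omega$ is a binary sequence and $n\ge0$. We may move to $(\omega,n+1)$ at no cost, or to $t$ at cost 1. Let $p(\omega,n)=\omega_n+2^{-n}$. Then $\hat J_p(\omega,0)$ is 0 if $\omega$ has finitely many ones, and is 1 otherwise.

This function of $\omega$ is nowhere continuous in the product topology. By Baire's theorem, it is not a pointwise limit of continuous functions. So no method that produces each estimate after reading finitely many digits of $\omega$ converges to it for all $\omega$.

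### 4.2. Discretization of the State Space

**Assumption 4.1:** $X$ has a metric $d$, $U(x)=U$ for all $x$, and $g$ is real-valued. Moreover:

(a) For some $L\ge1$ and all $u\in U$, the functions $f(\cdot,u)$, $\log(1+g(\cdot,u))$, and $\log(1+p)$ are Lipschitz with constant $L$.

(b) For every $\epsilon>0$ there is a $\theta>0$ such that, from each $x$ with $p(x)<\theta$, some trajectory satisfies $G(\gamma)+\sum_kp(x_k)<\epsilon$.

In this subsection we require only that *some* control keep the system at $t$ at no cost. Allowing other controls at $t$ does not change $\hat J_p$.

The assumption covers both problems named in the open question of [Ber18a]:

- It holds for every stabilizable linear-quadratic problem with $p(x)=\|x\|^2$, without detectability. If the system is controllable, $J^+$ is bounded by a quadratic, so $J^+\in\mathcal W_p$ and $\hat J_p=J^+$.
- It holds with $p=p^+$ for the stopping problem in Example 3.2 of that paper, provided the destination is isolated. For this we use $d(x,0)=1+\|x\|$ and $d(x,y)=\|x-y\|$ for $x,y\ne0$.

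Discretization can destroy stability. If $f(x,u)=x/2$ on $[0,1]$, and states are rounded up to multiples of $h$, then the state $h$ never moves and its perturbed cost is infinite. We counter this with a small discount. Given $\delta_k\in[0,1]$ and $\eta_k,h_k\in[0,1)$, let
$$F_kJ=T\big((1-\eta_k)J\big)+\delta_kp.$$
We consider all sequences of nonnegative functions such that $J_0$ is bounded on each set $\{x\mid p(x)\le c\}$, $c<\infty$, and
$$\inf_{d(y,x)\le h_k}(F_kJ_k)(y)\ \le\ J_{k+1}(x)\ \le\sup_{d(y,x)\le h_k}(F_kJ_k)(y),\qquad x\in X.\tag{4.3}$$
This includes nearest neighbor approximation, and any interpolation by convex combinations of values at grid points within distance $h_k$. It also allows $J_0=0$.

**Definition 4.1:** Let $\ell_k=\log(1/h_k)\in(0,\infty]$. A nonnegative sequence $\{\lambda_k\}$ *dominates the mesh* if
$$\lim_{k\to\infty}\ \sum_{\max\{0,\,k-\epsilon\ell_k\}\le j\le k}\lambda_j=\infty\qquad\text{for every }\epsilon>0.\tag{4.4}$$

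For $h_k\equiv0$, this says that $\sum_k\lambda_k=\infty$. In general, an error of size $h_k$ needs on the order of $\ell_k$ steps to become significant, and the perturbation must accumulate within that time.

**Proposition 4.2 (Convergence under Discretization):**

(a) Let Assumption 4.1 hold. Suppose that $\delta_k\to0$, that $\eta_k=\rho_k\delta_k$ with $0\le\rho_k\to0$, and that $\{\eta_k\}$ dominates the mesh. Then every sequence (4.3) converges to $\hat J_p$.

(b) Given $\{\delta_k\}$ and $\{h_k\}$, the following are equivalent:

- (i) There is a sequence $\{\eta_k\}$ such that, for every problem satisfying Assumption 4.1, every sequence (4.3) converges to $\hat J_p$.
- (ii) $\delta_k\to0$, and $\{\delta_k\}$ dominates the mesh.

(c) Let Assumption 4.1 hold, and use constant parameters $\delta>0$, $h>0$, and $\eta=\sqrt{\delta/\log(1/h)}$. Then for each $x$, both $\liminf_kJ_k(x)$ and $\limsup_kJ_k(x)$ tend to $\hat J_p(x)$ as
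$$\delta\to0,\qquad\delta\log(1/h)\to\infty.$$
If instead $\delta\log(1/h)$ stays bounded, this conclusion fails for some problem satisfying Assumption 4.1 and some scheme (4.3), however $\eta$ is chosen.

For example, part (a) applies to $h_k=1/(k+3)$, $\delta_k=\ell_k^{-1/4}$, and $\eta_k=\ell_k^{-1/2}$, a choice that uses no problem data. With a fixed finite grid and fixed interpolation weights, the iteration in (c) is a contraction. Part (c) then gives the limit of the unique solution of the discretized equation.

**Proof:** (a) We proceed in four steps.

*Step 1: Paths with errors.* Fix $1\le n\le k$. A *$(k,n)$-path* from $x$ is a sequence with
$$x_0=x,\qquad d(y_m,x_m)\le h_{k-1-m},\qquad x_{m+1}=f(y_m,u_m),\qquad m<n.$$
With $w_m=\prod_{j=k-m}^{k-1}(1-\eta_j)$, its *value* is
$$\sum_{m<n}w_m\big(g(y_m,u_m)+\delta_{k-1-m}\,p(y_m)\big)+w_nJ_{k-n}(x_n).$$
Applying Eq. (4.3) $n$ times shows that $J_k(x)$ is at least the infimum of these values. It also shows that, for any fixed $u_0,\ldots,u_{n-1}$, $J_k(x)$ is at most the supremum of the values of the paths that use these controls.

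Compare a path with the true motion $z_0=x$, $z_{m+1}=f(z_m,u_m)$. We have
$$d(y_m,z_m)\le\sum_{i\le m}L^{m-i}h_{k-1-i},\qquad d(x_n,z_n)\le L\,d(y_{n-1},z_{n-1}).$$
Since $1+L+\cdots+L^s\le(2L)^s$,
$$L\Big(\sum_{m<n}d(y_m,z_m)+d(x_n,z_n)\Big)\le E,\qquad E=E(k,n)=L\sum_{s=1}^n(2L)^sh_{k-n+s-1}.$$

Let $\psi_E(a)=e^E(1+a)-1$. Consider the sum of the stage costs, the sum of the terms $\delta_{k-1-m}p$, or a single value of $p$. If one of these quantities equals $a$ along $y_0,\ldots,y_{n-1},x_n$, then it is at most $\psi_E(a)$ along $z_0,\ldots,z_n$, and conversely. Indeed, by Assumption 4.1(a) and $\delta_j\le1$, corresponding terms satisfy
$$b_m\le e^{s_m}a_m+e^{s_m}-1,\qquad s_m\ge0,\qquad\sum_ms_m\le E,$$
and $\sum_m(e^{s_m}-1)\le e^E-1$.

*Step 2: The errors vanish.* Let $\{\lambda_j\}$ dominate the mesh, and let $D>0$. We claim that as $k\to\infty$,
$$k-n\to\infty\ \text{ and }\ E(k,n)\to0,\quad\text{uniformly over the $n\le k$ with }\sum_{j=k-n}^{k-1}\lambda_j\le D.\tag{4.5}$$
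The first assertion holds because $\sum_j\lambda_j=\infty$.

Fix $\epsilon>0$. For large $k$, the sum (4.4) at each index $j=k-n+s-1$, $1\le s\le n$, exceeds $D$. Its range must therefore contain an index below $k-n$, so $\epsilon\ell_j\ge s$. Hence
$$E(k,n)\le L\sum_{s\ge1}(2Le^{-1/\epsilon})^s.$$
The right side tends to 0 with $\epsilon$, which proves the claim. It applies to $\{\eta_j\}$, and also to $\{\delta_j\}$, which dominates the mesh because $\{\rho_j\}$ is bounded.

*Step 3: Lower bound.* Suppose that $J_k(x)<M<\infty$ for infinitely many $k$, and restrict attention to these $k$. Fix $\epsilon>0$, take $\theta$ from Assumption 4.1(b), and put $D=2M/\theta$.

For large $k$, let $n$ be the least integer with $\sum_{j=k-n}^{k-1}\delta_j\ge D$. This sum is at most $D+1$. By Eq. (4.5), $E\to0$ and
$$w_n\ge1-(D+1)\sup_{j\ge k-n}\rho_j\to1.$$
Choose a $(k,n)$-path of value less than $M$. Its stage costs total at most $M/w_n$, and some $m<n$ satisfies
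$$p(y_m)\le\frac{M}{w_nD}=\frac{\theta}{2w_n}.$$
By Step 1, $p(z_m)<\theta$ for large $k$, so $\hat J_p(z_m)<\epsilon$. Therefore
$$\hat J_p(x)\le\sum_{i<m}g(z_i,u_i)+\hat J_p(z_m)\le\psi_E(M/w_n)+\epsilon.$$
Letting $k\to\infty$ and then $\epsilon\downarrow0$ gives $\hat J_p(x)\le M$. Thus $\hat J_p\le\liminf_kJ_k$.

*Step 4: Upper bound.* Fix $\epsilon$ and $\theta$ as before, and let
$$a_k=\sup\{J_k(x)\mid p(x)<\theta\}.$$
Let $\gamma=\{(z_m,u_m)\}\in\Gamma(x)$ satisfy $G(\gamma)+\sum_mp(z_m)\le C<\infty$. Using its controls in Step 1, with $\sigma_k$ as in Eq. (4.2), we obtain
$$J_k(x)\le\psi_E(G(\gamma))+\psi_E(\sigma_k(\gamma))+w_n\sup\big\{J_{k-n}(y)\mid p(y)\le\psi_E(p(z_n))\big\}.\tag{4.6}$$
Taking $n=k$ and $C=\epsilon$, and using the hypothesis on $J_0$, we see that every $a_k$ is finite.

Let $I_k$ be the set of $n\le k$ with $1\le\sum_{j=k-n}^{k-1}\eta_j\le2$. Since $\eta_j\to0$ and $\sum_j\eta_j=\infty$, its size $|I_k|$ tends to $\infty$. On $I_k$ we have $w_n\le e^{-1}<1/2$, and Eq. (4.5) applies. Moreover, some $n\in I_k$ satisfies $p(z_n)\le C/|I_k|$. For this $n$, Eq. (4.6) gives
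$$J_k(x)\le G(\gamma)+\sigma_k(\gamma)+\epsilon+\tfrac12\max_{n\in I_k}a_{k-n},\qquad k\ge k_0,\tag{4.7}$$
where $k_0$ depends on $C$, $\epsilon$, and $\theta$, but not on $x$ or $\gamma$.

When $p(x)<\theta$, we can take $C=\epsilon$. Hence, for large $k$,
$$a_k\le2\epsilon+\tfrac12\max_{n\in I_k}a_{k-n}.$$
By induction, $\{a_k\}$ is bounded. Since $k-n\to\infty$ uniformly on $I_k$, it follows that $\limsup_ka_k\le4\epsilon$.

Now apply Eq. (4.7) to an arbitrary $p$-stable $\gamma\in\Gamma(x)$. Since $\sigma_k(\gamma)\to0$, we obtain $\limsup_kJ_k(x)\le G(\gamma)+3\epsilon$. Thus $\limsup_kJ_k\le\hat J_p$, and (a) is proved.

(b) Assume (ii). Choose $k_2<k_3<\cdots$ so that the sum (4.4), for $\{\delta_j\}$ and $\epsilon=1/i$, is at least $i^2$ when $k\ge k_i$. Put $\rho_k=1/i$ for $k_i\le k<k_{i+1}$, and $\rho_k=1/2$ for $k<k_2$. Since $\{\rho_k\}$ is nonincreasing, the same sum for $\eta_j=\rho_j\delta_j$ is at least $i$ when $k_i\le k<k_{i+1}$. So $\{\eta_k\}$ dominates the mesh, and (i) follows from (a).

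For the converse, let $X=[0,1]$, $t=0$, and $p(x)=x$, and fix $c>0$ and $\epsilon>0$. At $x$ we may move to 0 at cost $cx$, or move at no cost to
$$\max\{0,\,1-e^{1/\epsilon}(1-x)\}.$$
Assumption 4.1 holds. Free moves lead to 0 in finitely many steps from every $x<1$, but leave the state 1 fixed. Thus $\hat J_p(1)=c$, and $\hat J_p=0$ elsewhere.

The exact iteration $J_{k+1}=F_kJ_k$ satisfies Eq. (4.3), and has $J_{k+1}(1/2)\ge\delta_k/2$. So (i) forces $\delta_k\to0$.

Next let $J_0=0$, and take equality on the left of Eq. (4.3). Consider the $(k+1,k+1)$-path from 1 that has $y_0=1-h_k$, has no later errors, and uses only free moves. It satisfies $y_m=0$ for $m\ge\epsilon\ell_k$. Hence
$$J_{k+1}(1)\le\sum_{\max\{0,\,k-\epsilon\ell_k\}\le j\le k}\delta_j.\tag{4.8}$$
Under (i), the left side tends to $c$. Since $c$ and $\epsilon$ are arbitrary, $\{\delta_k\}$ dominates the mesh.

(c) In the stated limit, $\eta/\delta\to0$ and $\eta\log(1/h)\to\infty$. Therefore
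$$E(k,n)\le2Lh(2L)^n\to0,$$
uniformly over $k$ and $n\le\min\{k,2/\eta\}$. This replaces Step 2.

In Step 3 we have $n=\lceil D/\delta\rceil$, which is eventually at most $2/\eta$, and $w_n=(1-\eta)^n\to1$. If $M+\epsilon<\hat J_p(x)$, that step shows that $J_k(x)\ge M$ for all $k\ge n$, once the parameters are close enough to their limits.

In Step 4, for $k\ge2/\eta$, the set $I_k$ consists of the integers in $[1/\eta,2/\eta]$, and its size tends to $\infty$ as $\eta\to0$. So for each $C$, Eq. (4.7) holds for all $k\ge2/\eta$, once the parameters are close enough to their limits. As before, $\limsup_ka_k\le4\epsilon$, and
$$\limsup_{k\to\infty}J_k(x)\le G(\gamma)+\delta C+3\epsilon.$$
These two bounds prove convergence.

Finally, suppose that $\delta\log(1/h)\le B$. In the example of part (b) with $\epsilon=1$, Eq. (4.8) gives $J_k(1)\le B+1$ for all $k$ and all $\eta$. Convergence fails when $c>B+1$. **Q.E.D.**

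## 5. CONCLUDING REMARKS

In deterministic problems with nonnegative costs, optimization over stable trajectories accounts for all solutions of Bellman's equation within $\mathcal J$. A single generalized forcing function produces exactly the solutions that attract VI from twice their value, and countable weighted families produce the rest. A diminishing perturbation removes the need to start above $\hat J_p$, for all admissible sequences, precisely when $K_p=\hat J_p$.

Two limits of these results should be noted. The regions of Prop. 3.1(c) are exact for variable-depth and monotonically decreasing VI. We have not described all the functions from which ordinary VI converges. Also, the logarithmic mesh condition of Prop. 4.2 is sharp for the class of problems satisfying Assumption 4.1, but the example that shows this has a discontinuous $\hat J_p$. Coarser meshes may suffice when $\hat J_p$ is more regular.
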